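# THE LARGEST SCATTERING AMPLITUDE OF A MEDIUM WITH BOUNDED REFRACTIVE INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian analysis of inverse medium scattering by Furuya, Kow and Wang places a ceiling $M$ on the refractive index in order to keep the scattering amplitude bounded. We ask how large the amplitude can be under this ceiling. Consider real indices $0<n<M$ that equal $1$ outside a fixed bounded domain in $\mathbb R^3$, at wave number $\kappa$. If $M\ge1+\varepsilon$ and $\kappa^2M$ is large, we prove that the supremum of the amplitude is comparable to $\kappa^{5/3}M^{4/3}$, and that of the total cross section in a given incident direction to $\kappa^{2/3}M^{4/3}$. The constants depend only on the domain and on $\varepsilon$. Counting partial waves suggests instead at most linear growth in $M$, and we show that this holds at fixed $\kappa$ when $\|\nabla n\|_\infty=O(M)$. At high frequency, smooth media with $|n-1|<\varepsilon$, chosen according to $\kappa$, have cross sections of order $\kappa^{2/3}$. The lower bounds come from resonant media whose radiation pattern can be prescribed approximately up to degree $c(\kappa^2M)^{2/3}$.

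**Contents.** 1. Introduction. 2. The extremal scattering problem. 3. Proofs of Theorems. Appendix A. Estimates for the forward problem. Appendix B. Construction of resonant media. References.

## 1. Introduction

In this paper we determine how strongly a lossless medium can scatter when only its location and the size of its refractive index are prescribed. Let $D\subset\mathbb R^3$ be a bounded smooth domain containing the origin. By a *medium* we mean a function $n\in L^\infty(\mathbb R^3)$ with $n\ge0$ and $n=1$ outside $D$. For $\kappa>0$ and $\theta\in\mathcal S^2$, the total field $u=e^{i\kappa x\cdot\theta}+u^{\rm sca}$ solves

$$\Delta u+\kappa^2nu=0\quad\text{in }\mathbb R^3,\tag{1.1a}$$

where $u^{\rm sca}$ satisfies the Sommerfeld radiation condition. The *scattering amplitude* $u_n^\infty$ and the *total cross section* $\sigma_n$ are defined by

$$u^{\rm sca}(r\theta')=\frac{e^{i\kappa r}}r\,u_n^\infty(\theta',\theta)+o(r^{-1}),\qquad\sigma_n(\theta)=\int_{\mathcal S^2}|u_n^\infty(\theta',\theta)|^2\,d\theta'.\tag{1.1b}$$

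Furuya, Kow and Wang [FKW24] proved posterior consistency for the recovery of $n$ from noisy samples of $u_n^\infty$. They use the framework of [GN20], which requires a uniform bound $S_1$ for the forward map in the supremum norm [FKW24, (2.2c)]. They point out that a sign condition on the coefficient does not supply this bound in scattering. They therefore choose a link function with bounded range, so that $0<n<M$, and put no restriction on the derivatives of $n$. This leaves a quantitative question: *how does the best constant $S_1$ grow with $M$?*

There is a natural guess. The local wave number is at most $\kappa\sqrt M$, so a ball of radius $R$ should support only partial waves of degree $\ell\lesssim\kappa R\sqrt M$. By unitarity, degree $\ell$ contributes at most $(2\ell+1)/\kappa$ to the amplitude. This gives $S_1\lesssim\kappa R^2M$. In particular, at fixed contrast the cross section would stay bounded as $\kappa\to\infty$.

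We show that the guess is false, and that the correct order is

$$S_1\simeq\kappa^{-1}(\kappa^2M)^{4/3}$$

when $M$ stays away from $1$ and $\kappa^2M$ is large. The reason is that partial waves of degree up to a multiple of $(\kappa^2M)^{2/3}$ can take part in a single resonance, and their phases can be aligned.

Cross sections at large coupling have been studied for a long time. Enss and Simon [ES80] obtained bounds after averaging over the energy. At fixed energy, Yafaev [Yaf86] showed that resonances make the cross section of radial wells unbounded along sequences of coupling constants. Resonances of homogeneous balls are analysed in [CLP12]. In optics, large cross sections obtained by aligning several resonances are called superscattering [RF10], and general upper bounds have been derived using material loss [MCJR20] or a constraint on the interior field [TAS+20]. We know of no earlier determination of the worst-case order for lossless media, and no earlier example with growth faster than linear in $M$.

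Our proofs use several known ideas. The upper bound combines a Carleman estimate with partial waves, in the manner of Burq [Bur98]. At fixed contrast and high frequency it can also be deduced from the resolvent estimate of Klopp and Vogel [KV19] and Shapiro [Sha20]. The exponent $2/3$ comes from Meshkov's rapidly decaying solutions with complex potentials [Mes92]. Real examples were found by Filonov and Krymskii on cylinders [FK24], and by Frank and Ivanisvili in $\mathbb R^d$, $d\ge3$ [FI26]. Corrections that make the Laplacian of a real function divisible by that function also occur in [KX26]. Lemma B.3 is a toroidal version of Meshkov's mechanism, and we do not claim the mechanism as new. Finally, the pattern of greatest directivity for a given degree is classical in antenna theory [Har58].

Rapid decay alone yields a long-lived resonance, which need not scatter strongly in any direction. The additional step here is to match such a solution exactly to a standing wave in free space, with multipoles that vanish below a high order. Its radiation is then so weak that an exponentially small change of $n$ can replace its pattern by a prescribed one.

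Section 2 states the results, and Section 3 deduces them from two propositions. The first, proved in Appendix A, limits the degrees that a medium can scatter. The second, proved in Appendix B, constructs the resonant media.

## 2. The extremal scattering problem

### 2.1. Notations and standard facts

We write $B_r$ for the ball of radius $r$ about the origin, and $A\simeq B$ if $A/B$ lies between two positive constants. Let $\Pi_\ell$ be the orthogonal projection of $L^2(\mathcal S^2)$ onto the spherical harmonics of degree $\ell$. We use the unnormalized surface measure. Put

$$\Gamma(x)=\frac{e^{i\kappa|x|}}{4\pi|x|},\qquad\mathcal Rf(\theta)=\int e^{-i\kappa\theta\cdot y}f(y)\,dy.$$

For compactly supported $f$, the function $\Gamma*f$ is radiating and has far field $\mathcal Rf/4\pi$.

The following facts can be found in [Kir21, Chapter 7] and [CK19, Chapter 8]. The scattering problem has a unique solution in $H^2_{\rm loc}$, and $u^{\rm sca}=\Gamma*(\kappa^2(n-1)u)$. The far field produced by the incident wave $v_g(x)=\int e^{i\kappa x\cdot\theta}g(\theta)\,d\theta$ is $\mathsf F_ng$, where $\mathsf F_n$ is the operator with kernel $u_n^\infty$. Moreover,

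$$u_n^\infty(\theta',\theta)=u_n^\infty(-\theta,-\theta'),\qquad\mathsf S_n:=I+\frac{i\kappa}{2\pi}\mathsf F_n\ \text{ is unitary}.\tag{2.1}$$

Consequently $\|\mathsf F_n\|\le4\pi/\kappa$, and

$$\sigma_n(\theta)=\int_{\mathcal S^2}|u_n^\infty(\theta,\theta')|^2\,d\theta'=\frac{4\pi}\kappa\operatorname{Im}u_n^\infty(\theta,\theta).\tag{2.2}$$

Replacing $(n,\kappa)$ by $(n(b\,\cdot),b\kappa)$ does not change $\mathsf S_n$. Replacing $n$ by $n(\cdot-x_0)$ multiplies the eigenfunctions of $\mathsf S_n$ by $e^{-i\kappa\theta\cdot x_0}$.

### 2.2. The size of the amplitude

Throughout, $\Lambda=\kappa^2M$.

**Theorem 2.1.** *Let $0<\varepsilon<1$. There are $c,C,\Lambda_0>0$, depending only on $D$ and $\varepsilon$, such that the following holds whenever $\kappa>0$, $M\ge1+\varepsilon$ and $\Lambda\ge\Lambda_0$.*

*(i) Every medium with $n\le M$ satisfies*

$$\|u_n^\infty\|_{L^\infty(\mathcal S^2\times\mathcal S^2)}\le C\kappa^{5/3}M^{4/3},\qquad\|\sigma_n\|_{L^\infty(\mathcal S^2)}\le C\kappa^{2/3}M^{4/3}.$$

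*(ii) For each $\theta_0\in\mathcal S^2$ there is $n\in1+C_c^\infty(D)$ with $1-\varepsilon<n<M$ and*

$$\sigma_n(\theta_0)=\frac{4\pi}\kappa\operatorname{Im}u_n^\infty(\theta_0,\theta_0)\ge c\,\kappa^{2/3}M^{4/3}.$$

The parameter space $\mathcal F_M^s$ of [FKW24] consists of media with $0<n<M$, and it contains all such media in $1+C_c^\infty(D)$. We thus obtain the answer to our question.

**Corollary 2.2.** *Fix $\kappa>0$ and $s>3/2$. As $M\to\infty$,*

$$\sup_{n\in\mathcal F_M^s}\|u_n^\infty\|_{L^\infty}\simeq M^{4/3}.$$

*If $\Phi:\mathbb R\to(0,\infty)$ is an increasing diffeomorphism with $\Phi(0)=1$, then, as $r\to\infty$,*

$$\sup\{\|u^\infty_{\Phi\circ F}\|_{L^\infty}:F\in C_c^\infty(D),\ \|F\|_\infty\le r\}\simeq\Phi(r)^{4/3}.$$

**Corollary 2.3.** *Fix $0<\varepsilon<1$ and $\theta_0\in\mathcal S^2$. As $\kappa\to\infty$,*

$$\sup\{\sigma_n(\theta_0):n\in1+C_c^\infty(D),\ |n-1|<\varepsilon\}\simeq\kappa^{2/3}.$$

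The next result shows that the partial wave count does give a valid bound when the gradient is controlled.

**Theorem 2.4.** *There is $C=C(D)$ such that, for every medium and every $\kappa>0$,*

$$\|\sigma_n\|_\infty\le\frac{4\pi}\kappa\|u_n^\infty\|_\infty\le C\Big(1+\kappa^{-2}+\min\big\{\kappa^{2/3}\|n-1\|_\infty^{4/3},\ \|\nabla n\|_\infty\big\}\Big).$$

*Here $\|\nabla n\|_\infty=\infty$ if $n$ is not Lipschitz on $\mathbb R^3$.*

### 2.3. Resonant patterns

We call a nonzero $g$ a *resonant pattern* of $n$ if $\mathsf S_ng=-g$. This means that $g$ is scattered as strongly as unitarity permits. The space of such patterns is invariant under $g\mapsto\overline{g(-\,\cdot)}$, by (2.1). The following theorem identifies, up to a constant factor, the degrees that they can reach.

**Theorem 2.5.** *Under the hypotheses of Theorem 2.1, the following holds.*

*(i) If $n\le M$ and $g$ is a resonant pattern of $n$, then $\|\Pi_\ell g\|_{L^2}\le2^{-\ell}\|g\|_{L^2}$ for all $\ell\ge C\Lambda^{2/3}$.*

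*(ii) Let $p$ be a sum of spherical harmonics of degrees at most $c\Lambda^{2/3}$, with $\|p\|_{L^2}=1$ and $p(-\theta)=\overline{p(\theta)}$. There is a medium with*

$$\operatorname{supp}(1-n)\subset D,\qquad n\ge1-e^{-c\Lambda^{2/3}},\qquad\|n\|_\infty<M,$$

*which has a resonant pattern $g$ with $\|g-p\|_{L^\infty}\le e^{-c\Lambda^{2/3}}$.*

*Remark 2.6.* Our extremal media depend on $\kappa$ and $M$, and may take values exponentially close to, but below, $1$. We do not prove the lower bound under the constraint $n\ge1$. The lower bound also concerns one incident direction. For the average of $\sigma_n$ over all directions we obtain only the upper bound.

## 3. Proofs of Theorems

We use Propositions A.1 and B.1, which are proved in the appendices.

*Proof of Theorem 2.4.* Let $\tau$ be as in Proposition A.1. Choose an integer $\ell_0\simeq\tau$ such that (A.1) holds for $\ell\ge\ell_0$, and put $\Pi=\sum_{\ell<\ell_0}\Pi_\ell$. By the addition theorem, evaluation at a point has norm $((2\ell+1)/4\pi)^{1/2}$ on the range of $\Pi_\ell$, and norm $\ell_0/\sqrt{4\pi}$ on the range of $\Pi$. Hence the kernel of $\Pi\mathsf F_n\Pi$ is bounded by $\ell_0^2/\kappa$. The remaining blocks $\Pi_\ell\mathsf F_n\Pi_{\ell'}$ contribute at most

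$$\frac1{4\pi\kappa}\sum_{\max(\ell,\ell')\ge\ell_0}\sqrt{(2\ell+1)(2\ell'+1)}\;2^{-\max(\ell,\ell')}\le\frac C\kappa.$$

Thus $\|u_n^\infty\|_\infty\le C\tau^2/\kappa$. The theorem follows from (2.2) and the definition of $\tau$. □

*Proof of Theorem 2.5.* If $n\le M$ and $\Lambda\ge1$, then $\tau\le3\Lambda^{2/3}$. A resonant pattern satisfies $g=\frac\kappa{4\pi i}\mathsf F_ng$, so (i) follows from (A.1).

For (ii), a fixed dilation allows us to assume $\overline{B_9}\subset D$. This changes $\Lambda$ by a factor depending only on $D$. Take $n$ and $g$ from Proposition B.1, and replace them by $n(\cdot+x_0)$ and $e^{i\kappa\theta\cdot x_0}g$. □

*Proof of Theorem 2.1.* Part (i) follows from Theorem 2.4, since $\|n-1\|_\infty\le M$ and $1+\kappa^2\le2\Lambda^{4/3}$ when $\Lambda\ge1$.

For (ii), put $\ell_0=\lfloor c\Lambda^{2/3}\rfloor$ with $c$ from Theorem 2.5. With $P_\ell$ the Legendre polynomials, let

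$$Z(\theta)=\sum_{\ell\le\ell_0,\ \ell\text{ even}}\frac{2\ell+1}{4\pi}P_\ell(\theta\cdot\theta_0).$$

This function is real and even, and $\|Z\|_{L^2}^2=Z(\theta_0)\ge\ell_0^2/8\pi$. Apply Theorem 2.5(ii) to $p=Z/\|Z\|_{L^2}$. For large $\Lambda$, the resulting pattern satisfies $\|g\|_{L^2}\le2$ and $|g(\theta_0)|\ge\ell_0/(2\sqrt{8\pi})$. By (2.2) and the Cauchy–Schwarz inequality,

$$\frac{4\pi}\kappa|g(\theta_0)|=|\mathsf F_ng(\theta_0)|\le\sigma_n(\theta_0)^{1/2}\|g\|_{L^2}.$$

Therefore $\sigma_n(\theta_0)\ge c'\kappa^{-2}\Lambda^{4/3}=c'\kappa^{2/3}M^{4/3}$.

It remains to make $n$ smooth. Its mollifications $n_j$ lie in $1+C_c^\infty(D)$, satisfy $1-\varepsilon<n_j<M$, and have $\|n_j-n\|_{L^2}\to0$. Since $\Gamma\in L^2_{\rm loc}$, the operators $u\mapsto\Gamma*(\kappa^2(n_j-1)u)$ converge in norm on $C(\overline D)$. The limiting Lippmann–Schwinger equation is invertible, so $u^\infty_{n_j}\to u_n^\infty$ uniformly. We take $j$ large. □

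*Proof of Corollaries 2.2 and 2.3.* The first assertion of Corollary 2.2 is immediate. For the second, use $M=\Phi(r)$, $\varepsilon=1-\Phi(-1)$ and $F=\Phi^{-1}\circ n$. For Corollary 2.3, use $M=1+\varepsilon$. □

## Appendix A. Estimates for the forward problem

We need the following bounds for the spherical Bessel and Hankel functions, valid for $x>0$:

$$|j_\ell(x)|\le\frac{x^\ell}{(2\ell+1)!!},\qquad|h_\ell^{(1)}(x)|\le\frac{(2\ell-1)!!\,e^x}{x^{\ell+1}}.\tag{A.0}$$

The first follows from Poisson's integral. The second follows by estimating each term in the finite sum for $h^{(1)}_\ell$. Note also that $(2\ell-1)!!\le\ell^\ell$ and $(2\ell+1)!!\ge(\ell/e)^\ell$.

**Proposition A.1.** *Let $n$ be a medium, $q=\kappa^2(n-1)$, and*

$$\tau=1+\kappa+\min\{\|q\|_\infty^{2/3},\|\nabla q\|_\infty^{1/2}\}.$$

*There is $C=C(D)$ such that*

$$\|\Pi_\ell\mathsf F_n\|=\|\mathsf F_n\Pi_\ell\|\le\kappa^{-1}2^{-\ell}\quad\text{for all }\ell\ge C\tau.\tag{A.1}$$

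*Proof.* The two norms agree by reciprocity. After a dilation we may assume $\overline D\subset B_1$. Then $\|q\|_\infty\le\tau^2$.

**Part I: A Carleman estimate.** Let $w\in H^2$ be supported in $B_4$. Put $\phi=(x_1+5)^2/2$ and $z=e^{\tau\phi}w$, so that $\phi'=x_1+5\ge1$ on $B_4$. For a real Lipschitz function $q_1$, we have $e^{\tau\phi}(\Delta+\kappa^2+q_1)w=Az+Bz$, where

$$A=\Delta+\tau^2\phi'^2+\kappa^2+q_1,\qquad B=-2\tau\phi'\partial_1-\tau.$$

The operator $A$ is symmetric and $B$ is antisymmetric. Computing their commutator gives

$$\|Az+Bz\|^2\ge4\tau\|\partial_1z\|^2+\int\big(4\tau^3\phi'^2+2\tau\phi'\partial_1q_1\big)|z|^2.$$

If $\|\nabla q\|_\infty\le\tau^2$, take $q_1=q$. Otherwise $\|q\|_\infty\le\tau^{3/2}$; take $q_1=0$ and absorb $qz$ by the triangle inequality. In both cases,

$$\|w\|_{L^2}\le e^{41\tau}\|(\Delta+\kappa^2n)w\|_{L^2}.$$

Let $u$ be the total field for the incident wave $v_g$, where $\|g\|_{L^2}=1$, and put $f=qu$. Apply the last estimate to $\chi u$, where $\chi\in C_c^\infty(B_4)$ equals $1$ on $B_3$. Caccioppoli's inequality then gives

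$$\|f\|_{L^2}\le e^{C\tau}\|u\|_{L^2(B_5\setminus B_2)}.\tag{A.2}$$

**Part II: Partial waves.** Put $a_\ell=\|\Pi_\ell\mathsf F_ng\|_{L^2}$. Expand the plane wave in $\mathsf F_ng=\mathcal Rf/4\pi$ in spherical harmonics. Bessel's inequality and (A.0), together with the unitarity bound, give

$$a_\ell\le\min\Big\{\frac{4\pi}\kappa,\ \frac{\kappa^\ell}{(2\ell+1)!!}\|f\|_{L^2}\Big\}.\tag{A.3}$$

For $r>1$ we have

$$u^{\rm sca}(r\theta)=\kappa\sum_\ell i^{\ell+1}h_\ell^{(1)}(\kappa r)\,(\Pi_\ell\mathsf F_ng)(\theta).$$

Let $m\ge2\kappa$ be an integer. Use the first bound in (A.3) for $\ell\le m$ and the second for $\ell>m$. By (A.0),

$$\|u^{\rm sca}\|_{L^2(B_5\setminus B_2)}\le Ce^{5\kappa}\big(\kappa^{-1}(m/\kappa)^m+2^{-m}\|f\|_{L^2}\big).$$

Also $|v_g|\le\sqrt{4\pi}$ and $\kappa^{-1}(m/\kappa)^m\ge1$. Thus (A.2) yields

$$\|f\|_{L^2}\le e^{C'\tau}\big(\kappa^{-1}(m/\kappa)^m+2^{-m}\|f\|_{L^2}\big).$$

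Choose $m\simeq\tau$ with $m\ge2\kappa$ and $e^{C'\tau}\le2^{m-1}$. Absorbing the last term gives $\|f\|_{L^2}\le\kappa^{-1}(2m/\kappa)^m$. For $\ell\ge12m$, (A.3) now implies

$$\kappa a_\ell\le\Big(\frac{e\kappa}\ell\Big)^{\ell-m}\Big(\frac{2em}\ell\Big)^m\le2^{-\ell}.\qquad\square$$

## Appendix B. Construction of resonant media

Fix $0<\varepsilon<1$, and put

$$T=\tfrac1{14}\ln(1+\varepsilon),\qquad a=T/6,\qquad x_0=(1,0,0).$$

In this appendix $M\ge1+\varepsilon$, constants depend only on $\varepsilon$, and $\Lambda$ is sufficiently large in terms of $\varepsilon$.

**Proposition B.1.** *Assume $\overline{B_8}\subset D$. There is an integer $L\simeq\Lambda^{2/3}$ with the following property. Let $p$ be a sum of spherical harmonics of degrees at most $L/2$, with $\|p\|_{L^2}=1$ and $p(-\theta)=\overline{p(\theta)}$. Then there are a medium $n$ and a resonant pattern $g$ of $n$ such that*

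$$\operatorname{supp}(1-n)\subset B_8,\qquad1-e^{-L}\le n\le e^{-4T}M,\qquad\|g-e^{-i\kappa\theta\cdot x_0}p\|_\infty\le e^{-L}.$$

Let $(\rho,\varphi,z)$ be cylindrical coordinates. Let $\mathbb H$ be the half-plane $\rho>0$ with the hyperbolic metric $\rho^{-2}(d\rho^2+dz^2)$, and let $(t,\psi)$ be geodesic polar coordinates about its point $(1,0)$. We also regard $t$ as a function on $\mathbb R^3$, equal to $\infty$ on the axis. The set $\{t\le t_0\}$ is a solid torus around the unit circle, on which $e^{-t_0}\le\rho\le|x|\le e^{t_0}$. A direct computation gives

$$(\Delta+\kappa^2n)(\rho^{-1/2}w)=\rho^{-5/2}(\mathcal L+W)w,\qquad W=\tfrac14+\kappa^2\rho^2n,\tag{B.1}$$

where

$$\mathcal L=\Delta_{\mathbb H}+\partial_\varphi^2=\partial_t^2+\coth t\,\partial_t+\sinh^{-2}t\,\partial_\psi^2+\partial_\varphi^2.$$

Put $\lambda=\lfloor e^{-4T}\Lambda^{1/2}\rfloor$. At points with $t\le T$, the relation between $W$ and $n$ shows that

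$$|W-\lambda^2|\le T\lambda^2\quad\Longrightarrow\quad1\le e^{-14T}M\le n\le e^{-4T}M.\tag{B.2}$$

The following identity turns an approximate solution into an exact solution for a nearby real potential.

**Lemma B.2.** *Let $\mathcal Q=\mathcal Q_0+q$, where $\mathcal Q_0$ is a Laplace–Beltrami operator plus a real vector field. Let $Y$ be real and smooth, let $b$ be a smooth positive function, and put*

$$f=\mathcal QY,\qquad\mathcal N=|\nabla Y|^2+bY^2,\qquad\alpha=-f/(2\mathcal N).$$

*Wherever $\mathcal N>0$,*

$$\mathcal Q\big(Y(1+\alpha Y)\big)=Y\big[Y\mathcal Q_0\alpha+4\nabla\alpha\cdot\nabla Y+2\alpha\mathcal Q_0Y+(q-2b)\alpha Y\big].\tag{B.3}$$

*Proof.* Expand $\mathcal Q(\alpha Y^2)$ by the product rule, and use $f+2\alpha|\nabla Y|^2=-2b\alpha Y^2$. □

We next raise the angular frequency from $\lambda$ to an integer $L$ with $2\lambda\le L\le\lambda^{4/3}$. Fix a smooth nondecreasing function $\beta$ that equals $0$ for $t\le a$ and $1$ for $t\ge2a$. Define

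$$\mu_+=\sqrt{L^2-\lambda^2},\qquad\mu=\mu_+\beta,\qquad k=\sqrt{\lambda^2+\mu^2},\qquad E(t)=\exp\Big(-\int_0^t\mu\Big).$$

**Lemma B.3.** *There is a real function $Y\in W^{2,\infty}(\{t<T\})$, equal to $\cos\lambda\varphi$ for $t\le a$ and to $\cos L\varphi$ for $t\ge2a$, such that*

$$|(\mathcal L+\lambda^2)(EY)|\le C_1L^{3/2}|EY|\quad\text{a.e.}$$

*The constant $C_1$ depends only on $\varepsilon$.*

*Proof.* We have $E^{-1}(\mathcal L+\lambda^2)E=\mathcal Q-\mu'-\mu\coth t$, where

$$\mathcal Q=\mathcal Q_0+k^2,\qquad\mathcal Q_0=\mathcal L-2\mu\partial_t.$$

Since $|\mu'|+\mu\coth t\le CL$, it suffices to arrange $|\mathcal QY|\le CL^{3/2}|Y|$.

**Part I: An approximate solution.** Put $\gamma=\sqrt L$. Then $k\le\gamma^2$ and $\gamma/k\le\lambda^{-1/3}$. Choose an even integer $I\in[\gamma,\gamma+2]$, and let $t_j=a+ja/I$ for $0\le j\le I$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Set $\chi_j(t)=\chi(I(t-t_j)/a)$, except that $\chi_0=1$ for $t\le a$ and $\chi_I=1$ for $t\ge2a$.

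We alternate between the two angular variables:

$$\begin{array}{llll}
j\text{ even:}&m_j=\lfloor k(t_j)\rfloor,&\xi_j=m_j\varphi,&k_j=m_j,\\
j\text{ odd:}&m_j=\lfloor k(t_j)\sinh t_j\rfloor,&\xi_j=m_j\psi,&k_j=m_j/\sinh t.
\end{array}$$

In particular, $m_0=\lambda$ and $m_I=L$.

Consider the part of $[a,2a]$ where $|t-t_j|\le a/I$. There $k$ varies by $O(\gamma)$, so it is comparable to a constant. Write $b=O_\gamma(A)$ if $|\partial_t^ib|\le C_iA\gamma^i$ on this interval for every $i\ge0$. We claim that

$$\chi_j=O_\gamma(1),\qquad\mu=O_\gamma(k),\qquad k_j^{\pm2}=O_\gamma(k^{\pm2}),\qquad k^2-k_j^2=O_\gamma(k\gamma).\tag{B.4}$$

The first three assertions follow from the definitions and $L\le k\gamma$. For the last, note that $|k-k_j|\le C(\gamma+k/\gamma)\le C\gamma$ and $|(k^2)'|\le CkL=Ck\gamma^2$. Higher derivatives of $k^2$ are $O(L^2)=O(k\gamma^3)$, and all derivatives of $k_j^2$ are $O(k^2)=O(k\gamma^2)$.

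It follows that $\mathcal D=\partial_t^2+(\coth t-2\mu)\partial_t$ maps $O_\gamma(A)$ to $O_\gamma(k\gamma A)$. The functions $e_i(\xi)=\cos\xi\,\sin^{2i}\xi$ satisfy

$$e_0''=-e_0,\qquad e_1''=2e_0-9e_1,\qquad e_2''=12e_1-25e_2.$$

Define

$$b_{j1}=-\frac{(\mathcal D+k^2-k_j^2)\chi_j}{2k_j^2},\qquad b_{j2}=-\frac{(\mathcal D+k^2-9k_j^2)b_{j1}}{12k_j^2},\qquad b_{j3}=(\mathcal D+k^2-25k_j^2)b_{j2}.$$

By (B.4), $b_{j1}$ and $b_{j2}$ are $O_\gamma(\gamma/k)$, and $b_{j3}=O_\gamma(k\gamma)$. All three vanish outside $[a,2a]$. Put

$$Y_0=\sum_{j=0}^I\big(\chi_je_0(\xi_j)+b_{j1}e_1(\xi_j)+b_{j2}e_2(\xi_j)\big).$$

The angular part of $\mathcal Q$ acts on a function of $\xi_j$ as $k_j^2\,d^2/d\xi_j^2$. The terms containing $e_0$ and $e_1$ therefore cancel, and

$$f:=\mathcal QY_0=\sum_jb_{j3}\,e_2(\xi_j).$$

**Part II: Correction.** On $t_j\le t\le t_{j+1}$, only the terms with indices $j$ and $j+1$ occur. Put $r=(\sin^2\xi_j+\sin^2\xi_{j+1})^{1/2}$. In the product metric of $\mathbb H\times\mathcal S^1$,

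$$|\nabla^iY_0|\le Ck^i\quad(i\le3),\qquad|\nabla^if|\le Ck^{1+i}\gamma\,r^{4-i}\quad(i\le2).\tag{B.5}$$

Let $\mathcal N=|\nabla Y_0|^2+k^2Y_0^2$. At each point one of the two cutoffs equals $1$; by symmetry, suppose $\chi_j=1$. Because $\xi_j$ and $\xi_{j+1}$ depend on different angles,

$$k^{-1}\mathcal N^{1/2}\ge c\big(|\cos\xi_j+\chi_{j+1}\cos\xi_{j+1}|+|\sin\xi_j|+\chi_{j+1}|\sin\xi_{j+1}|\big)-C\frac\gamma k\,r.$$

The expression in parentheses is at least $r/2$ if $\chi_{j+1}\ge\frac12$, and at least $\frac12$ otherwise. Hence $\mathcal N\ge ck^2r^2$.

We also have $|\nabla\mathcal N|\le Ck^2\mathcal N^{1/2}$ and $|\nabla^2\mathcal N|\le Ck^4$. Combining these bounds with (B.5), we find that $\alpha=-f/(2\mathcal N)$ satisfies

$$|\nabla^i\alpha|\le Ck^{i-1}\gamma\,r^{2-i}\qquad(i\le2).$$

The set $\{r=0\}$ is a finite union of segments. Thus $\alpha$ extends across it as a $W^{2,\infty}$ function, and $\alpha$ vanishes for $t\notin[a,2a]$.

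Set $Y=Y_0(1+\alpha Y_0)$. Since $|\alpha Y_0|\le C\gamma/k\le\frac12$, we have $|Y|\ge|Y_0|/2$. In (B.3), with $b=q=k^2$, each term in the bracket is $O(k\gamma)$. As $k\gamma\le L^{3/2}$, the lemma follows. □

We now fix $c_0\in(0,1]$ with $C_1c_0^{3/2}\le T$, and set

$$L=\lfloor c_0\lambda^{4/3}\rfloor\simeq\Lambda^{2/3},\qquad\omega=\kappa/L\le C\Lambda^{-1/6}.$$

Note that $\omega\to0$ as $\Lambda\to\infty$, uniformly in $\kappa$ and $M$. Write $\mathcal Kf=(\operatorname{Re}\Gamma)*f$. The next lemma continues the solution of Lemma B.3 to a standing wave with a very small far field.

**Lemma B.4.** *There are a medium $n_0$, with $1\le n_0\le e^{-4T}M$ and $n_0=1$ for $t>T$, and a real solution $u_0\in H^2_{\rm loc}(\mathbb R^3)$ of $(\Delta+\kappa^2n_0)u_0=0$, with the following properties.*

*(i) For $t>T$ we have $u_0=\mathcal Kf_1$, where $f_1$ is real, bounded and supported in $\{t\le T\}$. Moreover, $\|\mathcal Rf_1\|_\infty\le(C\omega)^L$.*

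*(ii) On $\Omega=\{1\le t\le2\}$ we have $\|u_0\|_{C^3(\Omega)}\le C^L$ and $|\nabla u_0|^2+u_0^2\ge e^{-11L}$.*

*Proof.* **Part I: The free problem.** Write $P_W=-\Delta_{\mathbb H}+L^2-W$. If $W$ is bounded and $W\le L^2/2$ on $\{t\le10\}$, the maximum principle [GT01, Theorem 8.1] gives

$$\sup_{t\le10}|V|\le\max\Big\{2L^{-2}\sup_{t\le10}|P_WV|,\ \sup_{t=10}|V|\Big\}.\tag{B.6}$$

This applies to $W_0=\frac14+\kappa^2\rho^2$, since $\omega$ is small.

Let $H$ be a bounded function on $\mathbb H$ supported in $\{t\le T\}$. By rotational symmetry, we may define $KH$ by

$$\mathcal K(\rho^{-5/2}H\cos L\varphi)=\rho^{-1/2}(KH)\cos L\varphi.$$

Then $P_{W_0}KH=H$ by (B.1). The kernel of $K$, with respect to $d\rho'dz'$, is

$$\rho^{1/2}\rho'^{-3/2}\int_{-\pi}^\pi\frac{\cos\kappa d}{4\pi d}\,e^{iL\phi}\,d\phi,\qquad d^2=2\rho\rho'(\cosh s-\cos\phi),$$

where $s$ is the hyperbolic distance between $(\rho,z)$ and $(\rho',z')$.

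If the first point has $t=10$ and the second has $t\le T$, then $s>9.9$. The integrand is then periodic and holomorphic for $|\operatorname{Im}\phi|\le9$, and $c\le|d|\le C$ in this strip. Moving the contour to $\operatorname{Im}\phi=9$ bounds the kernel by $Ce^{C\kappa-9L}$. Together with (B.6), this gives

$$\sup_{t=10}|KH|\le e^{-8L}\|H\|_\infty,\qquad\sup_{t\le10}|KH|\le2L^{-2}\|H\|_\infty.\tag{B.7}$$

**Part II: An exact exterior solution.** Define $W_*=\lambda^2+\mu'+\mu\coth t$ for $t\le T$, and $W_*=W_0$ for $t>T$. Then $0<W_*\le L^2/2$ on $\{t\le10\}$, and $|W_*-W_0|\le C\lambda^2=o(L^2)$. On $\{t\le T\}$,

$$P_{W_*}E=H_0:=(\mu_+^2-\mu^2)E.$$

The function $H_0$ is supported in $\{t\le2a\}$ and is bounded by $L^2$. By (B.7) and a Neumann series, there is a real solution of

$$V=KH_1,\qquad H_1=H_0+(W_*-W_0)V,$$

with $\|H_1\|_\infty\le2L^2$. It satisfies $P_{W_*}V=H_0$. Also $|V|\le4$ for $t\le10$, and $|V|\le e^{-7L}$ for $t=10$.

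Let $\zeta(t)$ be a fixed cutoff equal to $1$ for $t\le5a$ and $0$ for $t\ge6a$. Then

$$|P_{W_*}(V-\zeta E)|=|[\Delta_{\mathbb H},\zeta]E|\le CL\,E(5a).$$

Since $E(5a)\ge e^{-L}$, (B.6) gives $|V-\zeta E|\le E(5a)$ for $t\le10$. The function $V-E$ solves $P_{W_*}(V-E)=0$ for $t<5a$. Interior estimates therefore yield

$$|V-E|+|\nabla(V-E)|\le CL^2E(5a)\le CL^2e^{-a\mu_+}E(t)\qquad(3a\le t\le4a).\tag{B.8}$$

**Part III: Gluing.** Let $\zeta_1(t)$ be a fixed cutoff equal to $0$ for $t\le3a$ and $1$ for $t\ge4a$. Put $V_1=E+\zeta_1(V-E)$. For $t\ge2a$, the function $P_{W_*}V_1$ is supported in $\{3a\le t\le4a\}$. On that set, (B.8) gives $V_1\ge E/2$ and $|P_{W_*}V_1|\le V_1$. Define

$$u_0=\begin{cases}\rho^{-1/2}EY,&t\le2a,\\ \rho^{-1/2}V_1\cos L\varphi,&t\ge2a.\end{cases}$$

The two formulas agree for $2a\le t\le3a$. For $t\ge4a$ we have $u_0=\mathcal Kf_1$, where $f_1=\rho^{-5/2}H_1\cos L\varphi$; this also defines $u_0$ on the axis.

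By Lemma B.3 and the choice of $c_0$, the function $\rho^{1/2}u_0$ solves $(\mathcal L+W)w=0$ with a real $W$ that satisfies $|W-\lambda^2|\le T\lambda^2$ for $t\le T$ and $W=W_0$ for $t>T$. Now (B.1) and (B.2) give the medium $n_0$.

Integration in $\varphi$ in the formula for $\mathcal Rf_1$ produces the Bessel function $J_L$. Since $|J_L(x)|\le(x/2)^L/L!$ for $x\ge0$, we obtain $\|\mathcal Rf_1\|_\infty\le(C\omega)^L$. This proves (i).

The upper bound in (ii) follows from $|V|\le4$ and interior estimates for the Helmholtz equation. For the lower bound, consider

$$\underline V=\tfrac12e^{-2Lt}-2e^{-7L}\qquad(4a\le t\le10).$$

Both terms are subsolutions for $P_{W_*}$, because

$$P_{W_*}e^{-2Lt}=(-3L^2+2L\coth t-W_*)e^{-2Lt}<0.$$

At $t=4a$ we have $\underline V\le E/2\le V$, and at $t=10$ we have $\underline V\le-e^{-7L}\le V$. By comparison, $V\ge\underline V\ge e^{-5L}$ on $\Omega$. Consequently,

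$$|\nabla u_0|^2+u_0^2\ge\rho^{-1}V^2\big(L^2\rho^{-2}\sin^2L\varphi+\cos^2L\varphi\big)\ge e^{-11L}\quad\text{on }\Omega.\qquad\square$$

It remains to add a multipole field that is negligible compared with $u_0$ on $\Omega$, but dominates it in the far field.

*Proof of Proposition B.1.* Write $p=\sum_{\ell\le L/2}p_\ell$, and extend each $p_\ell$ to a homogeneous harmonic polynomial. The symmetry of $p$ says that $i^\ell p_\ell$ is real. Hence

$$f_2=\sum_\ell p_\ell(-i\nabla/\kappa)\,\delta_{x_0}$$

is a real distribution, and $\mathcal Rf_2=e^{-i\kappa\theta\cdot x_0}p$. Put $v=\mathcal Kf_2$. Rayleigh's formula gives

$$v(x_0+r\theta)=\operatorname{Re}\Big(\frac{i\kappa}{4\pi}\sum_{\ell\le L/2}i^\ell h_\ell^{(1)}(\kappa r)\,p_\ell(\theta)\Big).$$

The point $x_0$ lies on the circle $\{t=0\}$, at a fixed distance from $\Omega$. By (A.0) and interior estimates, $\|v\|_{C^3(\Omega)}\le C^L\omega^{-L/2}$. Choose $\eta=\omega^{3L/4}$. Then

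$$\eta\|v\|_{C^3(\Omega)}\le C^L\omega^{L/4},\qquad\eta^{-1}\|\mathcal Rf_1\|_\infty\le C^L\omega^{L/4}.\tag{B.9}$$

Because $\omega\to0$, these quantities are eventually smaller than $e^{-AL}$ for any fixed $A$.

Let $\zeta_2(t)$ be a fixed cutoff equal to $0$ for $t\le5/4$ and $1$ for $t\ge7/4$, and put $u_1=u_0+\eta\zeta_2v$. On $\Omega$,

$$f:=(\Delta+\kappa^2)u_1=\eta[\Delta,\zeta_2]v.$$

By Lemma B.4(ii) and (B.9), $\mathcal N=|\nabla u_1|^2+u_1^2\ge e^{-12L}$ on $\Omega$. Therefore $\alpha=-f/(2\mathcal N)$ is supported in the interior of $\Omega$, and $\|\alpha\|_{C^2}\le C^L\omega^{L/4}$.

Set $u=u_1(1+\alpha u_1)$. Lemma B.2, with $\mathcal Q_0=\Delta$, $q=\kappa^2$ and $b=1$, gives

$$|(\Delta+\kappa^2)u|\le C^L\omega^{L/4}|u|\quad\text{on }\Omega.$$

At points of $\Omega$ where $u\ne0$, define $n=1-(\Delta+\kappa^2)u/(\kappa^2u)$. Elsewhere put $n=n_0$. Then $u$ solves (1.1a) in $\mathbb R^3$. Since $\kappa=\omega L$,

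$$|n-1|\le C^L\omega^{L/4-2}\le e^{-L}\quad\text{on }\Omega.$$

Thus $n$ has the required bounds, and $\operatorname{supp}(1-n)\subset\{t\le2\}\subset B_8$.

Finally, let $f_3=f_1+\eta f_2$. For $t>2$ we have $u=\mathcal Kf_3$. Using

$$\operatorname{Im}\Gamma(x)=\frac\kappa{16\pi^2}\int_{\mathcal S^2}e^{i\kappa x\cdot\theta}\,d\theta,$$

we can write, in that region,

$$u=v_h+\Gamma*f_3,\qquad h=-\frac{i\kappa}{16\pi^2}\mathcal Rf_3.$$

By uniqueness, $u$ is the total field for the incident wave $v_h$. Its scattered part has far field $\mathcal Rf_3/4\pi$. Hence

$$\mathsf F_n\mathcal Rf_3=\frac{4\pi i}\kappa\mathcal Rf_3,\qquad\text{that is,}\qquad\mathsf S_n\mathcal Rf_3=-\mathcal Rf_3.$$

The pattern $g=\eta^{-1}\mathcal Rf_3=e^{-i\kappa\theta\cdot x_0}p+\eta^{-1}\mathcal Rf_1$ satisfies the required estimate by (B.9). □
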